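\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Proof}{\par\noindent\textsc{Proof-} }
\newcommand{\Fin}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Inverse problems for linear parabolic equations with $L^p$ noise: lower bounds for reconstruction methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of a solution of a parabolic equation in $\Omega\times(0,T)$, $\Omega\subset\R^N$, from a noisy observation on $\omega\times(0,T)$. The least-squares method of M\"unch and Souza is linear, returns a solution, is exact on noiseless data, and is stable in the weighted $L^2$-norm of the observation. For $N\ge2$ and $1<p\le\infty$, $p\ne2$, we give two obstructions to the same stability in $L^p$. For the heat equation with a constant weight, no method has these four properties in $L^p$ if $\omega$ surrounds an unobserved ball, however small. With the Carleman weight $t^{3/2}e^{\beta(x)/t}$ and any $\omega$, the least-squares estimate fails in $L^p$ for every symmetric $C^1$ diffusion matrix and bounded potential, and for the heat equation every linear method fails. Both results come from Besicovitch sets.

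For the heat equation, the weight $e^{b/t}$ and $p\ge2$, we also identify the power of $t$ that the least-squares method loses on compact subsets of $\omega$. The threshold is exactly half the critical Bochner--Riesz index. For bounded noise it equals $(N-1)/4$.
\end{abstract}

\section{Introduction - Stability of the reconstruction in Lebesgue norms}

Let $\Omega\subset\R^N$ be a bounded connected open set of class $C^2$, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. With $Q_T:=\Omega\times(0,T)$, $\Sigma_T:=\partial\Omega\times(0,T)$ and $q_T:=\omega\times(0,T)$, we consider
\begin{equation}\label{heat}
Ly:=y_t-\nabla\cdot(c(x)\nabla y)+d(x,t)y=0\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T.
\end{equation}
The matrix $c\in C^1(\overline\Omega)$ is real, symmetric and uniformly positive, and $d\in L^\infty(Q_T)$ is real. The heat equation is the case $c=I$, $d=0$. We write $L^\star$ for the formal adjoint and $\langle x\rangle:=(1+|x|^2)^{1/2}$. Functions are complex valued, real linear operators being extended by linearity.

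Let $\mathcal S_0$ be the space of solutions of \eqref{heat} with initial datum in $L^2(\Omega)$. Let $\mathcal S\supset\mathcal S_0$ be the space of functions which are finite energy solutions on $\Omega\times(\delta,T)$ for every $\delta>0$. The observability inequality of \cite{FI} and the local boundedness of solutions give, for $0<\delta<T$,
\begin{equation}\label{obs}
\|y\|_{C([\delta,T];L^2(\Omega))}\le C_\delta\|y\|_{L^1(\omega\times(\delta/2,T))}\qquad\forall y\in\mathcal S.
\end{equation}

Given a noisy observation $y_{obs}$ and a weight $\rho_0$, bounded from below and possibly singular at $t=0$, M\"unch and Souza \cite{MS} solve by a mixed formulation the problem
\begin{equation}\tag{$LS$}\label{LS}
\text{minimize }\ \|\rho_0^{-1}(y-y_{obs})\|_{L^2(q_T)}\ \text{ over }y\in\mathcal W.
\end{equation}
Here $\mathcal W$ is the kernel of $L$ in a completion of the $C^2$ functions vanishing on $\Sigma_T$. It contains $\mathcal S_0$ by density, and is contained in $\mathcal S$ by the Carleman estimate. We set
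\[
E_0:=\{\rho_0^{-1}y|_{q_T}:y\in\mathcal S_0\},\qquad E:=\{\rho_0^{-1}y|_{q_T}:y\in\mathcal S\}.
\]
The map $\Pi:\rho_0^{-1}y_{obs}\mapsto\rho_0^{-1}y|_{q_T}$ defined by \eqref{LS} is thus the orthogonal projection of $L^2(q_T)$ onto a closed space lying between $E_0$ and $E$. The estimate of the state in \cite[Theorem 2.1]{MS} is the case $p=2$, $C=1$ of
\begin{equation}\label{Lp}
\|\rho_0^{-1}y\|_{L^p(q_T)}\le C\|\rho_0^{-1}y_{obs}\|_{L^p(q_T)}.
\end{equation}
It requires neither a regularization parameter nor an a priori bound on the initial datum.

Measurement errors are often specified in other norms, for instance by a pointwise tolerance, and \eqref{obs} shows that exact data determine the state stably at positive times in every $L^p$. We therefore ask whether \eqref{Lp} holds for $p\ne2$, for \eqref{LS} or for some better method. We call \emph{$L^p$-reconstruction} a linear operator $R$ such that
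\[
R:L^p(q_T)\to L^p(q_T)\text{ is bounded},\qquad R(L^p(q_T))\subset E,\qquad Rz=z\quad\forall z\in E_0\cap L^p(q_T).
\]
Equivalently, $R$ is a linear method which returns a solution and whose error on $q_T$ is at most a constant times the noise. The operator $\Pi$ is an $L^2$-reconstruction. By \eqref{obs}, $E\cap L^p(q_T)$ is closed, so \eqref{Lp} would produce an $L^p$-reconstruction.

We prove the following. In the first two items, $N\ge2$ and $1<p\le\infty$, $p\ne2$.
\begin{itemize}
\item For the heat equation with $\rho_0=1$, no $L^p$-reconstruction exists if $\omega$ surrounds an unobserved ball. In contrast, \eqref{Lp} holds for all $1<p<\infty$ when $\omega=\Omega$.
\item For the Carleman weight $\rho_0=t^{3/2}e^{\beta(x)/t}$ of \cite{MS}, \eqref{Lp} fails for all $\Omega,\omega,c,d$. For the heat equation, no $L^p$-reconstruction exists.
\item For the heat equation with $\rho_0=e^{b/t}$ and $p\ge2$, a factor $t^\sigma$ on the left restores \eqref{Lp} on compact subsets of $\omega$. The threshold for $\sigma$ is half the critical Bochner--Riesz index of $L^p(\R^N)$.
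\end{itemize}

To our knowledge, these questions have not been studied before. Later variational methods such as \cite{BO,DSW} also measure the noise in Hilbert norms. The lower bounds in \cite{EZ}, and recently in \cite{BHT} under very general assumptions, concern the exponential weight needed in $L^2$ outside $\omega$. Our obstructions occur on $q_T$ itself, where the $L^2$ estimate loses nothing.

The operator $\Pi$ is also a Bergman type projection. The unweighted parabolic Bergman projection of the half-space is bounded for $1<p<\infty$ \cite{NSS}. For holomorphic functions, exponential weights destroy $L^p$-boundedness if the measure is kept fixed as $p$ varies \cite{Do}, but not if the weight multiplies the function as in \eqref{Lp} \cite{CP}. We refer to \cite{Vu} for the harmonic Fock projection. These works involve no unobserved region.

Several ideas below are borrowed. The combination of Besicovitch sets with a vector valued inequality is that of Fefferman \cite{Fe}. Rescaling was used to carry his theorem to other operators in \cite{KST}. Averaging a projection over translations goes back to \cite{Ru,Ro}. Heat kernels with a complex center are used in \cite{EZ,DE} for observability and reachable states. The weighted identity in the Appendix is classical in backward uniqueness \cite{LM}.

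The paper is organized as follows. Section \ref{s2} treats the constant weight and Section \ref{s3} the Carleman weight, with a consequence for nonlinear methods. Section \ref{s4} computes the loss for \eqref{LS}, and Section \ref{s5} lists what remains open. Two weighted estimates are proved in the Appendix.

\section{Reconstruction with a constant weight: the effect of an unobserved ball}\label{s2}

In this section, $L=\partial_t-\Delta$ and $\rho_0=1$.

\subsection{Full observation}

\begin{proposition}
If $\omega=\Omega$, then \eqref{Lp} holds for $1<p<\infty$.
\end{proposition}
\Proof Let $A=-\Delta$ with Dirichlet conditions. Expanding in eigenfunctions gives
\[
(\Pi u)(t)=\int_0^T2A(I-e^{-2TA})^{-1}e^{-(t+s)A}u(s)\,ds.
\]
On $L^p(\Omega)$ the semigroup is analytic and $\|e^{-2TA}\|<1$, so the kernel has norm at most $C/(t+s)$. Hilbert's inequality gives the result. \Fin

\subsection{Partial observation}

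Let $M_p\subset L^\infty(\R^N)$ be the space of Fourier multipliers of $L^p(\R^N)$; for $p=1,\infty$, these are the Fourier transforms of finite measures. We recall two results. First, a translation invariant sesquilinear form on the Schwartz class, bounded by $C\|f\|_p\|g\|_{p'}$, equals $\int(m(D)f)\overline g$ for some $m\in M_p$ \cite{Ho}. Second, if $N\ge2$ and $p\ne2$, the characteristic function of a ball, and hence of an ellipsoid, is not in $M_p$ \cite{Fe}.

\begin{theorem}\label{th1}
Let $N\ge2$ and $1\le p\le\infty$, $p\ne2$. Assume that there are concentric open balls $B\Subset B'\subset\Omega$ with $B\cap\omega=\emptyset$ and $B'\setminus\overline B\subset\omega$. Then, for the heat equation and $\rho_0=1$, there is no $L^p$-reconstruction.
\end{theorem}
\Proof Suppose that $R$ is one. We show that, near a point of $\partial B$ and as $t\to0$, it separates the frequencies inside an ellipsoid from those outside.

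\step{a) Change of variables.} After a translation and a parabolic scaling, $B=\{\gamma<0\}$ with $\gamma(x):=|x|^2/4+x_N$, and $B'=\{\gamma<\gamma_0\}$. For a large integer $n$, we set
\[
X=(X',X_N):=x/t,\qquad s:=1/t-n.
\]
Let $\|\cdot\|_{r,n}$ be the norm of $L^r(q_T)$ for the measure $n^{N+2}dx\,dt=(nt)^{N+2}dX\,ds$. This normalization does not change the norm of $R$.

On bounded sets of $(X,s)$, we have $t\to0$, $nt\to1$ and $\gamma/t\to X_N$ uniformly. In particular $q_T$ tends to the half-space $\{X_N>0\}$. Moreover $nt=1-st$ and $(nt)^{-1}=1+s/n$, so that $(nt)^{\pm1}\le C\langle s\rangle$ for $0<t\le T+1$.

We say that a sequence of functions is \emph{rapidly decreasing} if it is bounded by $C_k\langle(X,s)\rangle^{-k}$ for every $k$, uniformly in $n$. If such a sequence on $q_T$ tends to zero uniformly on bounded sets of $(X,s)$, it tends to zero in every norm $\|\cdot\|_{r,n}$. Also, since $n=1/t-s$, a rapidly decreasing sequence is $O(n^{-\infty})$ wherever $|x|$ or $t$ is bounded from below.

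\step{b) Test functions.} For $\eta=(\xi,\tau)\in\R^{N-1}\times\R$, let $\mu:=(|\xi|^2-i\tau)^{1/2}$ with $\re\mu\ge0$. For $\eta\ne0$, the number $r=\re\mu$ satisfies $r^2-\tau^2/(4r^2)=|\xi|^2$. Hence
\[
K:=\{\re\mu\le1\}=\{|\xi|^2+\tau^2/4\le1\}
\]
is an ellipsoid. The function $\Phi:=|x|^2/4+\mu x_N-i\xi\cdot x'-i\tau$ satisfies $\nabla\Phi\cdot\nabla\Phi=\Phi$ and $\Delta\Phi=N/2$. Therefore
\begin{equation}\label{gauss}
L(t^{-N/2}e^{-\Phi/t})=0,\qquad L^\star(t^{-N/2}e^{\Phi/t})=0.
\end{equation}
Let $\mathcal O:=\{1/2<\re\mu<2\}$, and let $\mathcal F$ be the space of functions $f(X',s)=\int e^{i(\xi\cdot X'+\tau s)}\hat f\,d\eta$ with $\hat f\in C_c^\infty(\mathcal O)$. Fix a smooth $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $f,g\in\mathcal F$, we define
\begin{align*}
F&:=\int e^{-\mu X_N+i(\xi\cdot X'+\tau s)}\hat f\,d\eta,& u_f&:=1_{\{X_N>-1\}}F,\\
G&:=\int e^{\mu X_N-i(\xi\cdot X'+\tau s)}\,\overline{\hat g}\,\frac{d\eta}{2\mu},& v_g&:=-\chi''(X_N)G-2\chi'(X_N)\partial_{X_N}G.
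\end{align*}
Both $u_f$ and $v_g$ are rapidly decreasing. For fixed $X_N$, they are convolutions of $f$ and $\overline g$ with kernels of $L^1$-norm at most $Ce^{-|X_N|/8}$. Together with Plancherel's formula, $\int\chi''=0$ and $\int\chi'=-1$, this gives
\begin{equation}\label{pair}
\|u_f\|_{L^p(\R^{N+1})}\le C\|f\|_p,\qquad\|v_g\|_{L^{p'}(\R^{N+1})}\le C\|g\|_{p'},\qquad\int u_fv_g\,dX\,ds=\int f\overline g.
\end{equation}
Regarding $u_f,v_g$ as functions on $q_T$, which then depend on $n$, we set
\[
\mathcal B_n(f,g):=n^{N+2}\iint_{q_T}(Ru_f)\,v_g\,dx\,dt.
\]
By dominated convergence, $\limsup_n|\mathcal B_n(f,g)|\le C\|f\|_p\|g\|_{p'}$.

\step{c) If $\hat f$ is supported in the interior of $K$, then $\mathcal B_n(f,g)\to\int f\overline g$.} By \eqref{gauss},
\[
Y_n:=(nt)^{-N/2}e^{-|x|^2/(4t)}F
\]
solves the heat equation for $t>0$. On the support of $\hat f$, we have $\eps\le r\le1-\eps$ for some $\eps>0$. Separating the cases $x_N\ge0$ and $x_N<0$, we get
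\[
|x|^2/4+rx_N=\gamma-(1-r)x_N\ge\eps|x_N|\qquad\text{on }\{\gamma\ge0\}.
\]
We integrate by parts in $\eta$. Each derivative of $e^{-\mu X_N}$ costs a factor $\langle X_N\rangle$, which $e^{-\eps|X_N|}$ absorbs. Thus $Y_n$ is rapidly decreasing outside $B$. By a), $\|Y_n-u_f\|_{p,n}\to0$ and $Y_n=O(n^{-\infty})$ on $\Sigma_T$.

For fixed $n$, $Y_n$ tends to zero uniformly outside $B$ as $t\to0$. We can thus choose $\delta_n>0$ such that $|Y_n(x,t+\delta_n)-Y_n(x,t)|\le e^{-n}$ on $(\overline\Omega\setminus B)\times(0,T)$. Let $y_n\in\mathcal S_0$ have initial datum $Y_n(\cdot,\delta_n)$. By the maximum principle, $y_n-Y_n(\cdot,\cdot+\delta_n)=O(n^{-\infty})$ in $Q_T$. Since $Ry_n=y_n$,
\[
\|Ru_f-u_f\|_{p,n}\le(1+\|R\|)\|u_f-y_n\|_{p,n}\to0,
\]
and \eqref{pair} proves the claim.

\step{d) If $\hat g$ is supported outside $K$, then $\mathcal B_n(f,g)\to0$.} By \eqref{gauss}, $\ph_n:=(nt)^{-N/2}e^{|x|^2/(4t)}G$ solves $L^\star\ph_n=0$. Now $1+\eps\le r\le2$ on the support of $\hat g$. On $\{\gamma\le2t\}$ we have $x_N\le4t-|x_N|$, whence
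\[
|x|^2/4+rx_N=\gamma+(r-1)x_N\le6t-\eps|x_N|.
\]
As before, $\ph_n$ and $t\nabla_x\ph_n$ are rapidly decreasing on this set. Fix $0<t_1<\min(T,\gamma_0/2)$ and a smooth $\vartheta(t)$, equal to $1$ for $t\le t_1/2$ and to $0$ for $t\ge t_1$. The function $\Psi_n:=\vartheta(t)\chi(\gamma/t)\ph_n$ satisfies $L^\star\Psi_n=n^2V_n-\vartheta'\chi\ph_n$, where
\[
V_n:=\frac{\vartheta}{(nt)^2}\Big[\big(\gamma\chi'-|\nabla\gamma|^2\chi''-t\chi'\Delta\gamma\big)\ph_n-2\chi'\,\nabla\gamma\cdot t\nabla_x\ph_n\Big]
\]
and $\chi,\chi',\chi''$ are evaluated at $\gamma/t$. The function $V_n$ vanishes outside $q_T$, and $\|V_n-v_g\|_{p',n}\to0$ by a). The term $\vartheta'\chi\ph_n$ is $O(n^{-\infty})$ and is supported in $\{t\ge t_1/2\}$.

Let $y\in\mathcal S$ extend $Ru_f$. Since $\Psi_n$ vanishes near $\Sigma_T$ and tends to zero uniformly as $t\to0$, Green's formula gives $\iint y(x,t+\delta)L^\star\Psi_n=0$ for small $\delta>0$. We may let $\delta\to0$, because $L^\star\Psi_n$ is bounded and vanishes outside $q_T\cup\{t\ge t_1/2\}$, where $y$ is integrable. By \eqref{obs},
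\[
n^{N+2}\iint_{q_T}yV_n=O(n^{-\infty})\|y\|_{L^1(q_T)}.
\]
As $\|y\|_{p,n}$ is bounded, the claim follows.

\step{e) Averaging.} Let $\mathcal B$ be the limit of $\mathcal B_n$ along a free ultrafilter. Let $\mathcal B^\sharp(f,g)$ be the value of a fixed translation invariant mean on the bounded continuous function $a\mapsto\mathcal B(f(\cdot-a),g(\cdot-a))$ on $\R^N$. This form is translation invariant and inherits b), c) and d).

Take a real $\kappa\in C_c^\infty(\mathcal O)$ equal to $1$ near $\partial K$. The form $\mathcal B^\sharp(\kappa(D)f,\kappa(D)g)$ on the Schwartz class is given by some $m\in M_p$. By c) and d), $m=\kappa^21_K$ almost everywhere. Since $(1-\kappa^2)1_K\in C_c^\infty(\R^N)$, we obtain $1_K\in M_p$, contradicting Fefferman's theorem. \Fin

\section{Reconstruction with a Carleman weight: arbitrary observation sets}\label{s3}

\subsection{Linear methods}

We now assume that
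\begin{equation}\label{weight}
\rho_0=t^ae^{\beta(x)/t},\quad a\in\R,\quad\beta\in C^2(\overline\Omega),\quad b:=\min_{\overline\Omega}\beta=\beta(x_0)>0\ \text{ for some }x_0\in\omega.
\end{equation}
This allows a constant $\beta$. It also covers the weight $\rho_{c,0}$ of \cite[Proposition 2.1]{MS}, where $a=3/2$ and $\beta=K_1(e^{K_2}-e^{\beta_0})$. Indeed, the auxiliary function $\beta_0$ of \cite{FI} is positive in $\Omega$, vanishes on $\partial\Omega$ and has no critical point outside $\omega$.

We use the Besicovitch construction \cite[Chapter X, \S1]{St} in the following form, obtained from the planar one by dilating and taking a product with a cube.

\begin{lemma}\label{bes}
Let $N\ge2$ and $\ell,\eps>0$. There is a finite family of boxes
\[
B_j=\{Z+s\theta_j:Z\in\Lambda_j,\ |s|<\ell\}\subset\R^N,
\]
with $|\theta_j|=1$ and $\Lambda_j$ an $(N-1)$-dimensional box orthogonal to $\theta_j$, such that $|\bigcup B_j|\le\eps\sum|B_j|$, while the translates $B_j':=B_j+4\ell\theta_j$ are pairwise disjoint.
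\end{lemma}
Replacing $(B_j,\theta_j)$ by $(B_j',-\theta_j)$ exchanges the roles of the two families.

\begin{theorem}\label{th2}
Let $N\ge2$ and $1<p\le\infty$, $p\ne2$, and assume \eqref{weight}.
\begin{enumerate}
\item No $L^2$-reconstruction satisfies $\|Ru\|_{L^p(q_T)}\le C\|u\|_{L^p(q_T)}$ for all $u\in L^\infty(q_T)$. In particular, \eqref{Lp} fails.
\item For the heat equation, there is no $L^p$-reconstruction.
\end{enumerate}
\end{theorem}
\Proof Suppose that such an $R$ exists. Set $r=2$ in the first case and $r=p$ in the second. Let $C_R$ bound $R$ for both the $L^p$ and the $L^r$ norms.

\step{a) The limit equation.} After an affine change of variables, $x_0=0$ and $c(0)=I$. For $h\to0^+$, we set
\[
x=2\sqrt{bh}\,X,\qquad t=h+h^{3/2}S,\qquad\nu:=\sqrt b/h.
\]
The norms $\|\cdot\|_r$ refer to $dX\,dS$, which does not change $C_R$. Functions on $q_T$ are extended by zero. Let $H(X):=2b\,D^2\beta(0)X\cdot X\ge0$. Then
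\[
w_h:=h^ae^{2b/h}e^{-\nu^2t}\rho_0^{-1}=(h/t)^a\exp\Big(-\frac{bS^2}{1+\sqrt hS}-\frac{\beta(x)-b}t\Big)
\]
converges locally uniformly to $w:=e^{-bS^2-H(X)}$.

For a unit vector $\theta$, choose a real symmetric matrix $M_\theta$ with $2M_\theta\theta=-\nabla(c\theta\cdot\theta)(0)$, taking $M_\theta=0$ for the heat equation. The phase $\Phi_\theta:=\theta\cdot x+\frac12M_\theta x\cdot x$ satisfies $c\nabla\Phi_\theta\cdot\nabla\Phi_\theta=1+o(|x|)$. With $e_\theta:=e^{i\nu\Phi_\theta}$,
\begin{align*}
e^{\nu^2t}\overline{e_\theta}L(e^{-\nu^2t}e_\theta U)={}&U_t-2i\nu\,c\nabla\Phi_\theta\cdot\nabla_xU+\nu^2(c\nabla\Phi_\theta\cdot\nabla\Phi_\theta-1)U\\
&-i\nu\,\nabla\cdot(c\nabla\Phi_\theta)U-\nabla_x\cdot(c\nabla_xU)+dU.
\end{align*}
Setting $D_\theta:=\partial_S-i\theta\cdot\nabla_X$, we deduce, uniformly for $|X|\le h^{-1/5}$,
\begin{equation}\label{conj}
\big|h^{3/2}e^{\nu^2t}\overline{e_\theta}L(e^{-\nu^2t}e_\theta U)-D_\theta U\big|\le o(1)\langle X\rangle\sum_{|\alpha|\le2}|\partial_X^\alpha U|.
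\end{equation}
Likewise, $h^{3/2}e^{-\nu^2t}e_\theta L^\star(e^{\nu^2t}\overline{e_\theta}U)\to-D_\theta U$ uniformly if $U\in C_c^\infty(\R^{N+1})$. Testing $L(\rho_0z_h)=0$ against $e^{\nu^2t}\overline{e_\theta}U$, we obtain
\begin{equation}\label{limit}
z_h\in E,\quad\overline{e_\theta}z_h\to v\ \text{ weakly-$*$ in }L^p\qquad\Longrightarrow\qquad D_\theta(v/w)=0.
\end{equation}

\step{b) Solutions concentrated on a box.} Consider a box with direction $\theta$ and section $\Lambda$. Write $X=Z+s\theta$, with $Z$ in the hyperplane of $\Lambda$, and $\zeta:=s+iS$. Then $D_\theta=-2i\partial_{\bar\zeta}$ and $H(X)=H(Z)+k(Z)s+H(\theta)s^2$, with $k(Z):=\theta\cdot\nabla H(Z)$. Take $\chi\in C_c^\infty(\Lambda;[0,1])$, equal to $1$ on half of $\Lambda$, and set
\[
U:=\chi(Z)e^{H(Z)+k(Z)\zeta-b\zeta^2/2},\qquad u:=wU.
\]
Then $D_\theta U=0$, $|u|\le\chi(Z)e^{-b|\zeta|^2/2}$, and $e^{-bS^2}|\partial^\alpha U|\le C_\alpha e^{-b|\zeta|^2/4}$ for all $\alpha$. We claim that
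\begin{equation}\label{beam}
\text{there are }z_h\in E_0\cap L^r(q_T)\text{ with }\|z_h-e_\theta u\|_r\to0.
\end{equation}
Let $\varrho:=t^ae^{b/t}\le\rho_0$, let $\chi_0\in C_c^\infty(\mathbb C)$ equal $1$ near $0$, and set
\[
Y_h:=h^ae^{2b/h}e^{-\nu^2t}e_\theta\,\chi_0(h^{1/10}\zeta)\,U_h\in C_c^\infty(q_T),
\]
with $U_h$ specified below. On its support, $t/h\to1$ and $\sqrt h|S|^3\to0$, so that $w_h\le h^ae^{2b/h}e^{-\nu^2t}\varrho^{-1}\le Ce^{-bS^2}$.

In the first case, we take $U_h=U$. The Gaussian bounds and \eqref{conj} give $\|\rho_0^{-1}Y_h-e_\theta u\|_2\to0$ and $\|t^{3/2}\varrho^{-1}LY_h\|_2\to0$. Lemma \ref{corr} then gives \eqref{beam}.

For the heat equation, the conjugated operator in \eqref{conj} is exactly $D_\theta-\eps_h\Delta_X$, with $\eps_h:=\sqrt h/(4b)$. For a large fixed $J$, we take
\[
U_h:=\sum_{j=0}^J\frac{(\eps_hS)^j}{j!}\Delta_X^jU,\qquad\text{so that}\qquad(D_\theta-\eps_h\Delta_X)U_h=-\eps_h^{J+1}\frac{S^J}{J!}\Delta_X^{J+1}U.
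\]
Then $\|\rho_0^{-1}Y_h-e_\theta u\|_p\to0$ and $\varrho^{-1}LY_h=O(h^{J/2-1})$ uniformly. Lemma \ref{corr}, with $a+(N+2)/2$ in place of $a$, provides $y_h\in\mathcal S_0$ such that
\[
\|t^{-(N+2)/2}\varrho^{-1}(Y_h-y_h)\|_{L^2(Q_T)}=O(h^{J/2-N-2}).
\]
The function $|Y_h-y_h|$, extended by zero outside $\Omega$, is a subsolution of the heat equation with source $|LY_h|$. We apply the local $L^2$--$L^\infty$ estimate on the backward cylinder with vertex $(x,t)$ and radius $t/\sqrt{2T}$, on which $\varrho$ is comparable to $\varrho(t)$. This gives $\varrho^{-1}(Y_h-y_h)=O(h^{J/2-N-2})$ uniformly in $Q_T$. The measure of $q_T$ for $dX\,dS$ is $O(h^{-(N+3)/2})$, so \eqref{beam} follows for $J$ large.

\step{c) A vector valued inequality.} Let $B_j$ be any finite family of boxes of length $2\ell$, where $\ell$ will be fixed in d). Let $u_j$ be the corresponding functions of b), and let $f_j:=u_j1_{B_j}(X)$. Along a sequence $h\to0$, the functions $\overline{e_{\theta_j}}R(e_{\theta_j}f_j|_{q_T})$ have weak-$*$ limits $v_j$ in $L^p$. By the Marcinkiewicz--Zygmund theorem, the $\ell^2$-valued extension of a linear operator on $L^p$ has the same norm. Since $|e_{\theta_j}|=1$, lower semicontinuity gives
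\begin{equation}\label{MZ}
\Big\|\Big(\sum|v_j|^2\Big)^{1/2}\Big\|_p\le C_R\Big\|\Big(\sum|f_j|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum1_{B_j}\Big)^{1/2}\Big\|_{L^p(\R^N)}.
\end{equation}
Since $R$ fixes the functions $z_h$ of \eqref{beam}, we also have
\begin{equation}\label{close}
\|v_j-u_j\|_r\le C_R\|f_j-u_j\|_r\le C_R\,\delta(\ell)\,|\Lambda_j|^{1/r},
\end{equation}
where $\delta(\ell):=\|e^{-b|\zeta|^2/2}1_{\{|s|\ge\ell\}}\|_{L^r(\mathbb C)}$ tends to $0$ as $\ell\to\infty$.

\step{d) Lower bound on the translated box.} Let $H_*:=\max_{|\theta|=1}H(\theta)$, $W:=e^{-H_*s^2-bS^2}$ and $G_*:=e^{-b\zeta^2/2}$. We fix $\ell$ such that $4C_R\delta(\ell)<\|WG_*\|_{L^r(\mathbb C)}$. The set
\[
\mathcal G:=\{G\text{ entire}:\|W(G-G_*)\|_{L^r(\mathbb C)}\le4C_R\delta(\ell)\}
\]
is compact for locally uniform convergence, by Montel's theorem and Fatou's lemma. It does not contain $0$. A nonzero entire function does not vanish on an open set, so there is $c_1>0$ such that
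\[
\iint_{|s-4\ell|<\ell,\ |S|<1}W|G|\,ds\,dS\ge c_1\qquad\forall G\in\mathcal G.
\]
By \eqref{limit} and Weyl's lemma, for almost every $Z$ there is an entire function $G_Z$ with
\[
v_j(Z,\zeta)=e^{ik(Z)S}e^{-H(\theta_j)s^2-bS^2}G_Z(\zeta).
\]
The function $u_j$ has the same form, with $\chi(Z)G_*$ in place of $G_Z$. By \eqref{close} and Chebyshev's inequality, $G_Z\in\mathcal G$ on a subset of $\Lambda_j$ of measure at least $|\Lambda_j|/4$. Hence
\begin{equation}\label{low}
\iint_{B_j'\times(-1,1)}|v_j|\,dX\,dS\ge c_2|B_j|,
\end{equation}
with $c_2>0$ independent of the family of boxes.

\step{e) Conclusion.} Let $V:=\sum|B_j|$. From \eqref{low}, the Cauchy--Schwarz and H\"older inequalities, and \eqref{MZ},
\[
c_2V\le C\Big\|\Big(\sum1_{B_j}\Big)^{1/2}\Big\|_{L^p(\R^N)}\Big\|\Big(\sum1_{B_j'}\Big)^{1/2}\Big\|_{L^{p'}(\R^N)}.
\]
For a disjoint family, the $L^m$-norm of such a square root is $V^{1/m}$. If the union has measure at most $\eps V$ and $m<2$, it is at most $\eps^{1/m-1/2}V^{1/m}$ by H\"older's inequality. We use Lemma \ref{bes}, placing the overlapping family in the factor whose exponent is less than $2$. This gives $c_2\le C\eps^{|1/p-1/2|}$ for every $\eps>0$, a contradiction. \Fin

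\begin{remark}
Since $q_T\subset Q_T$, the global bound $\|\rho_{c,0}^{-1}y\|_{L^2(Q_T)}\le C\|\rho_{c,0}^{-1}y_{obs}\|_{L^2(q_T)}$, given by \cite[Corollary 2.1]{MS} for $\rho_0=\rho_{c,0}$, also fails for these $N$ and $p$. For $p>2$, the closed graph theorem provides a single $u\in L^p(q_T)$ with $\Pi u\notin L^p(q_T)$.
\end{remark}

\subsection{Nonlinear methods}

\begin{corollary}
Consider the heat equation with $N\ge2$ and $1<p<\infty$, $p\ne2$. Assume either \eqref{weight} or the setting of Theorem \ref{th1}. Then no Lipschitz map from $L^p(q_T)$ to $E\cap L^p(q_T)$ is the identity on $E\cap L^p(q_T)$.
\end{corollary}
\Proof By a theorem of Lindenstrauss \cite{Li}, a reflexive subspace which is a Lipschitz retract of a Banach space is the range of a bounded real linear projection $R$. Then $u\mapsto\frac12(Ru-iR(iu))$ would be an $L^p$-reconstruction. \Fin

In particular, the best $L^p$ fit by a solution is not a Lipschitz function of the data, although its error on $q_T$ is at most twice the noise.

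\section{The loss of the least-squares method: the Bochner--Riesz index}\label{s4}

In this section, $L=\partial_t-\Delta$ and $\rho_0=e^{b/t}$ with $b>0$. The critical Bochner--Riesz index is
\[
\alpha_N(p):=\inf\{\alpha>0:(1-|\xi|^2)_+^\alpha\in M_p\}.
\]
It is also the infimum of the $\alpha>0$ such that, for some $k$ and $C$,
\begin{equation}\label{annulus}
\big\|\psi\big((|\xi|-1)/\delta\big)\big\|_{M_p}\le C\delta^{-\alpha}\|\psi\|_{C^k}\qquad\forall\psi\in C_c^\infty(-1,1),\quad0<\delta\le1/2.
\end{equation}
This standard equivalence follows from a dyadic decomposition in one direction. In the other, one uses the formula $F(\lambda)=C_\alpha\int F^{(\alpha+1)}(v)(v-\lambda)_+^\alpha\,dv$, where $F^{(\alpha+1)}$ is the Weyl derivative.

For $p\ge2$, the Bochner--Riesz conjecture states that $\alpha_N(p)=\max\{0,\frac{N-1}2-\frac Np\}$. This is known for $N\le2$ \cite{CS} and, among other ranges, for $p\ge2(N+1)/(N-1)$ \cite[Chapter IX]{St}. A proof for $N=3$ is announced in \cite{OA}. The next theorem does not depend on these results.

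\begin{theorem}\label{th3}
Let $N\ge1$, $2\le p\le\infty$ and $\sigma\ge0$, and let $\omega'\Subset\omega$ be open and nonempty. For the heat equation and $\rho_0=e^{b/t}$, the estimate
\begin{equation}\label{loss}
\|t^\sigma\Pi u\|_{L^p(\omega'\times(0,T))}\le C\|u\|_{L^p(q_T)}\qquad\forall u\in L^p(q_T)
\end{equation}
holds if $\sigma>\alpha_N(p)/2$ and fails if $\sigma<\alpha_N(p)/2$.
\end{theorem}
\Proof Let $\Pi_0$ be the orthogonal projection of $L^2(\R^N\times(0,T))$ onto the closure of $\{\rho_0^{-1}e^{t\Delta}y_0:y_0\in L^2(\R^N)\}$. By Lemma \ref{local} and $p\ge2$, we may replace $\Pi$ by $\Pi_0$ in \eqref{loss}, with $u$ extended by zero.

\step{a) The kernel of $\Pi_0$.} For $\mu\ge0$, we set
\[
\mu_t:=\frac{\sqrt b}t,\qquad g_t(\mu):=e^{-t(\mu-\mu_t)^2}=e^{2\sqrt b\mu}\rho_0^{-1}(t)e^{-\mu^2t},\qquad\mathcal Z(\mu):=\int_0^Tg_t(\mu)^2dt.
\]
At the spatial frequency $\xi$, $\Pi_0$ projects onto the function $t\mapsto g_t(|\xi|)$. Completing the square in $g_tg_s$, we obtain, with $h=(t+s)/2$,
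\begin{equation}\label{kernel}
\begin{gathered}
(\Pi_0u)(t)=\int_0^T\Gamma(t,s)\,m_h(|D|)u(s)\,ds,\\
\Gamma(t,s):=h^{-3/2}e^{-b(t-s)^2/(2hts)},\qquad m_h:=h^{3/2}g_h^2/\mathcal Z.
\end{gathered}
\end{equation}
The kernel $\Gamma$ is symmetric and at most $h^{-3/2}e^{-b(t-s)^2/(2h^3)}$. For $s\le3t$ we have $h\asymp t$, and for $s>3t$ this majorant is bounded. Thus $\sup_t\int_0^T\Gamma(t,s)\,ds<\infty$.

We have $|\partial_\mu^jg_t^2|\le C_jt^{j/2}g_t$. The substitution $t=\sqrt b\,v/\mu$ and Laplace's method give $\mathcal Z\asymp\langle\mu\rangle^{-3/2}$ and $|\mathcal Z^{(j)}|\le C_j\langle\mu\rangle^{-(3+j)/2}$. Since $(h\langle\mu\rangle)^{\pm1}\le C\langle\sqrt h(\mu-\mu_h)\rangle^2$, it follows that, for all $j,k$ and $0<h\le T$,
\begin{equation}\label{symbol}
|m_h^{(j)}(\mu)|\le C_{j,k}h^{j/2}\langle\sqrt h(\mu-\mu_h)\rangle^{-k},\qquad m_h\ge C^{-1}g_h^2\ \text{ on }[\mu_h/2,\infty).
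\end{equation}
For bounded $\xi$, the factors $e^{4\sqrt b|\xi|}$ cancel in $g_h^2/\mathcal Z$, so $m_h(|\xi|)$ is smooth with all derivatives $O(h^\infty)$. Fix $\chi\in C_c^\infty((3/4,5/4);[0,1])$ equal to $1$ near $1$. Then $m_h(|\xi|)(1-\chi(|\xi|/\mu_h))$ is $O(h^\infty)$ in the Schwartz class.

\step{b) Upper bound.} Let $2\sigma>\alpha_N(p)$. By \eqref{symbol}, $\chi(\mu)m_h(\mu_h\mu)$ is a sum of bumps of width comparable to $\sqrt h$, with rapidly decreasing coefficients. The $M_p$-norm is invariant under dilations, so \eqref{annulus} gives $\|m_h(|\xi|)\|_{M_p}\le Ch^{-\sigma}$. As $t\le2h$, Schur's test in \eqref{kernel} shows that $t^\sigma\Pi_0$ is bounded on $L^p$.

\step{c) Lower bound.} Assume \eqref{loss}. For small $h$, let $I:=(h,h+h^{3/2})$ and
\[
n_h:=\frac1{|I|}\iint_{I\times I}\Gamma(t,s)\,m_{(t+s)/2}\,ds\,dt.
\]
This nonnegative function satisfies the upper bounds of a), and $n_h\ge C^{-1}$ for $|\mu-\mu_h|\le h^{-1/2}$. Taking $u=f(x)1_I(t)$ and integrating $\Pi_0u$ over $I$, we get
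\[
\|n_h(|D|)f\|_{L^p(\omega')}\le Ch^{-\sigma}\|f\|_p\qquad\text{for $f$ supported in }\omega'.
\]
By translation invariance, this holds on every cube of a fixed small size. By \eqref{symbol}, the convolution kernel of $n_h(|D|)$ is $O(h^\infty)$ in $L^1$ outside any fixed neighborhood of $0$. Tiling $\R^N$ by small cubes, we obtain $\|n_h(|\xi|)\|_{M_p}\le Ch^{-\sigma}$.

It remains to pass from this multiplier to arbitrary bumps. Let $k_h(v)$ be the probability density on $\R$ proportional to $\chi(e^v)n_h(\mu_he^v)$. The normalizing factor is comparable to $h^{-1/2}$, the support lies in $[-1,1]$, and $\int|v|k_h\,dv\le C\sqrt h$. Let $\mathcal K\Psi:=k_h*\Psi$. Dilation invariance and the moment bound give
\[
\|(\mathcal K\Psi)(\log|\xi|)\|_{M_p}\le Ch^{-1/2-\sigma}\|\Psi\|_{L^1},\qquad\|(1-\mathcal K)\Psi\|_\infty\le C\sqrt h\,\|\Psi'\|_\infty.
\]
Fix $\eps>0$ and an integer $J\ge(N+1)/\eps$. Let $\psi$ be as in \eqref{annulus}, with $\|\psi\|_{C^{J+N+1}}\le1$. For small $\delta$, take $\Psi(v):=\psi((e^v-1)/\delta)$ and $\sqrt h=\delta^{1+\eps}$, and write
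\[
\Psi=\mathcal K\sum_{j=0}^{J-1}(1-\mathcal K)^j\Psi+(1-\mathcal K)^J\Psi.
\]
Since $\|\Psi\|_{L^1}\le C\delta$, the first term gives a multiplier of norm at most $C\delta^{-\eps-2\sigma(1+\eps)}$. The second is supported in $[-J-1,J+1]$ and has $C^{N+1}$-norm at most $C\delta^{J\eps-N-1}\le C$, so its multiplier norm is bounded. Hence \eqref{annulus} holds with $\alpha=\eps+2\sigma(1+\eps)$. Letting $\eps\to0$ gives $\alpha_N(p)\le2\sigma$. \Fin

\begin{remark}
The threshold is $(N-1)/4$ for $p=\infty$, and $\max\{0,1/4-1/p\}$ for $N=2$. For $N\ge3$, the validity of \eqref{loss} at $p=2N/(N-1)$ for all $\sigma>0$, in any one configuration $\omega'\Subset\omega\subset\Omega$, is equivalent to the Bochner--Riesz conjecture.
\end{remark}

\begin{remark}
The assumption $N\ge2$ cannot be removed from Theorem \ref{th2}. If $\omega=\Omega$ is an interval, $\Pi$ is given by \eqref{kernel} acting on odd periodic extensions. By a), the kernels of $m_h(|D|)$ are bounded in $L^1(\R)$. Thus \eqref{Lp} holds in this case for all $1\le p\le\infty$.
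\end{remark}

\section{Concluding remarks and perspectives}\label{s5}

In dimension at least two, the stability estimate of \cite{MS} does not extend in general to any other Lebesgue exponent. For the heat equation, the cause lies in the space of observed solutions, which is not complemented in $L^p(q_T)$ in the settings of Theorems \ref{th1} and \ref{th2}. Another quadratic functional or another mixed formulation therefore cannot repair the estimate, as long as the method returns an exact solution and reproduces exact data.

Several questions remain open. For the constant weight, our proof uses the round shape of the hole, so that steps c) and d) of Theorem \ref{th1} meet on the same ellipsoid. We do not treat other holes, nor the weights $e^{\beta(x)/t^2}$ attached to the first order formulation of \cite{MS}. Finally, Theorem \ref{th3} does not address the critical value of $\sigma$, the loss up to $\partial\omega$, or the best exponent achievable by other linear methods.

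\appendix
\section{Appendix: Weighted estimates for the adjoint equation}

Let $A\ge0$ be self-adjoint and let $\phi\in C^2([0,T])$ be real. Let $\ph\in H^1(0,T;L^2)\cap L^2(0,T;D(A))$ vanish at $t=0$ and $t=T$, and set $\psi:=e^\phi\ph$. Expanding the square and integrating by parts in time gives, in space-time $L^2$-norms,
\begin{equation}\label{id}
\|e^\phi(-\partial_t+A)\ph\|^2=\|\psi_t\|^2+\|(A+\phi')\psi\|^2+\iint\phi''|\psi|^2.
\end{equation}

\begin{lemma}\label{corr}
Let $\varrho=t^ae^{b/t}$ with $a\in\R$ and $b>0$. There is $C$ such that
\[
\inf_{y\in\mathcal S_0}\|\varrho^{-1}(Y-y)\|_{L^2(Q_T)}\le C\|t^{3/2}\varrho^{-1}LY\|_{L^2(Q_T)}\qquad\forall Y\in C_c^\infty(Q_T).
\]
\end{lemma}
\Proof Let $v\in L^2(Q_T)$ be orthogonal to $\varrho^{-1}\mathcal S_0$. Solve $L^\star\ph=\varrho^{-1}v$ with $\ph=0$ on $\Sigma_T$ and $\ph(T)=0$. The orthogonality means that $\ph(0)=0$.

We apply \eqref{id} with $A=-\nabla\cdot(c\nabla)$ and $\phi(t)=\log\varrho(t+\eps)+Mt^2$, $0<\eps<1$. For $M$ large, $\phi''\ge b(t+\eps)^{-3}+2\|d\|_\infty^2$. Also $e^\phi\le C\varrho$ uniformly in $\eps$, because $\varrho$ decreases near $0$. Absorbing the term $d\ph$ and letting $\eps\to0$, we get $\|t^{-3/2}\varrho\ph\|\le C\|v\|$. Hence
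\[
|(\varrho^{-1}Y,v)|=|(LY,\ph)|\le C\|t^{3/2}\varrho^{-1}LY\|\,\|v\|,
\]
and we take the supremum over $\|v\|\le1$. \Fin

\begin{lemma}\label{local}
In the setting of Section \ref{s4}, for every $u\in L^2(q_T)$ extended by zero,
\[
\|\Pi u-\Pi_0u\|_{L^\infty(\omega'\times(0,T))}\le C\|u\|_{L^2(q_T)}.
\]
\end{lemma}
\Proof Let $P^\star:=\rho_0L^\star\rho_0^{-1}=-\partial_t-bt^{-2}-\Delta$. Let $A$ be $-\Delta$ on $\R^N$, or on $\Omega$ with Dirichlet conditions. We call $\psi=\rho_0\ph$ \emph{admissible} if $\ph$ is as in \eqref{id} and $P^\star\psi\in L^2$. For $\lambda\ge0$ and $0<s\le T+1$,
\[
(\lambda-bs^{-2})^2+2bs^{-3}\ge C^{-1}(1+\lambda)^{3/2}.
\]
Using \eqref{id} with $\phi=b/(t+\eps)$ and letting $\eps\to0$, we obtain, for admissible $\psi$,
\begin{equation}\label{sub}
\|(1+A)^{3/4}\psi\|\le C\|P^\star\psi\|.
\end{equation}

As in Lemma \ref{corr}, orthogonality gives $(u-\Pi u)1_{q_T}=P^\star\psi_1$ and $u-\Pi_0u=P^\star\psi_0$, with $\psi_1$ admissible on $\Omega$ and $\psi_0$ admissible on $\R^N$. Setting $\psi:=\psi_0-\psi_1$, we have
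\[
z:=\Pi u-\Pi_0u=P^\star\psi\ \text{ in }q_T,\qquad\|\psi\|_{L^2(0,T;H^1(\omega))}\le C\|u\|.
\]
Since $\rho_0$ decreases, the time shifts $y(\cdot,\cdot+\delta)$ show that $E_0$ is dense in $E\cap L^2(q_T)$. By Green's formula, $z$ is therefore orthogonal to $P^\star\psi'$ for every admissible $\psi'$ with compact spatial support in $\omega$.

Let $\chi$ be the square of a real function in $C_c^\infty(\omega)$, and let $O\subset\omega$ be a neighborhood of its support. The choice $\psi'=\chi^2\psi$ gives
\[
\|\chi z\|^2=\big(z,\,4\chi\nabla\chi\cdot\nabla\psi+\Delta(\chi^2)\psi\big)\le C\|\chi z\|\,\|\psi\|_{L^2(0,T;H^1(O))}.
\]
Together with \eqref{sub} for $\chi\psi$, this yields
\begin{equation}\label{gain}
\|\chi z\|+\|\chi\psi\|_{L^2(0,T;H^{3/2}(\R^N))}\le C\|\psi\|_{L^2(0,T;H^1(O))}.
\end{equation}

The properties of $(z,\psi)$ just used are preserved, on a slightly smaller set, by spatial convolution with a smooth kernel of small support. We use mollifications of the kernel of $(1-\Delta)^{j/4}$, cut off outside a small ball; the cutoff changes this kernel by a Schwartz function. Then \eqref{gain} shows that a bound for $\psi$ in $L^2(H^{1+j/2}_{loc})$ implies bounds for $z$ in $L^2(H^{j/2}_{loc})$ and for $\psi$ in $L^2(H^{(3+j)/2}_{loc})$. By induction and Sobolev embedding, $z$ and $\Delta z$ are bounded by $C\|u\|$ in $L^2(0,T;L^\infty(\omega'))$.

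Finally, $\partial_t(\rho_0z)=\rho_0\Delta z$ gives
\[
z(t)=\frac{\rho_0(t')}{\rho_0(t)}z(t')-\int_t^{t'}\frac{\rho_0(s)}{\rho_0(t)}\Delta z(s)\,ds.
\]
For $t'\in(T/2,T)$, both quotients are uniformly bounded. Averaging over $t'$ completes the proof. \Fin

\end{document}
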